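# Fixed-Time Primal–Dual Gradient Flows for Convex Quadratic Programs: An Exact Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time (FxT) gradient flows have a unified theory: one condition on the feedback nonlinearity gives a settling-time bound and disturbance rejection for every Polyak–Łojasiewicz cost. We ask for which convex problems this theory extends to component-wise primal–dual flows, which treat constraints in a distributed way. First, for equality-constrained quadratic programs, we give a necessary and sufficient condition. Then we prove that this condition, and hence every equivalent one, is undecidable. This holds in a fixed dimension, for the fixed cost $\frac12\sum_{i\le r}x_i^2$, and for problems with a unique solution on which the linear primal–dual flow converges exponentially. On each problem we construct, either all admissible protocols obey the expected settling-time bound, or the discontinuous FxT protocol has a unique trajectory that runs a Turing machine forever. No algorithm tells the two cases apart, and no computable function of the data bounds the settling time. The obstruction also affects uniform bounds for continuous FxT protocols and the step count of discrete sign iterations.

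## I. Introduction

Rescaling a gradient flow can make it reach a minimizer in finite time [2], or in a time that is bounded over all initial states [3], [4]. Shi, Xu, Wen and Cao [1] placed these designs in one framework. If $g$ grows like $|s|^p$ near zero and like $|s|^q$ at infinity, with $0\le p<1<q$, then $\dot x=-g(\nabla f(x))$ minimizes every Polyak–Łojasiewicz (PL) cost in a time of order $\frac1{1-p}+\frac1{q-1}$. For $p=0$ it also rejects bounded disturbances, and a component-wise $g$ gives distributed protocols. Equality constraints are handled in [1] through a matrix whose range is the null space of the constraints. Constrained distributed problems and discretization are left there for future work.

The classical way to avoid such a matrix is the primal–dual flow [5]. For linear feedback its limiting behavior is understood [6], and on a quadratic program its convergence is an eigenvalue test. For discontinuous component-wise feedback, sufficient conditions for finite-time convergence are given in [7], and related network dynamics are studied under Lyapunov diagonal (semi)stability in [8]. One would like an exact test, as in the linear case, for the problems on which the guarantees of [1] survive.

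Stability is undecidable for some classes of systems. Hooper's theorem [9] and the encoding of tapes by real numbers [10] give this for piecewise affine maps [11]. In continuous time, reachability is undecidable for piecewise constant fields [12], and so is convergence of a Skorokhod problem from a given state [13]. Recent results cover polynomial fields [14], [15], ReLU flows [16] and switched linear systems [17]. These constructions are free to design the vector field. A primal–dual flow on a convex problem is much more constrained: its matrix is monotone, and it has an explicit convex Lyapunov function. To our knowledge, no undecidability result is known for such flows.

The contributions of this paper are as follows.

1. We characterize the quadratic programs on which the primal–dual flow has the settling-time and robustness properties of [1] (Theorem 1).
2. We prove that these properties are undecidable, in a fixed dimension and for a fixed separable PL cost, and that settling times admit no computable bound (Theorem 2 and Corollary 2).
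3. We show that the trajectory which fails to converge is the unique solution from its initial state. It therefore also governs continuous approximations of the protocol and its Euler discretization.

The main work is to run a computation with a skew-symmetric coupling, so that it loses no energy, while a separable convex cost dissipates every other motion. Computation inside conservative dynamics is also the theme of [18], by different methods.

Section II formulates the problem. Section III states the results and describes the construction. Section IV treats network problems, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

The norm $\|\cdot\|$ is the maximum norm, $\mathbf e_j$ is a coordinate vector, and $\operatorname{supp}$ is the set of nonzero coordinates. Scalar functions act on vectors component-wise. For a nondecreasing $g$ we write $\bar g(s)=[g(s-),g(s+)]$, and $\operatorname{Sign}=\overline{\operatorname{sign}}$.

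**Definition 1.** For $\kappa\ge1$, $\mathcal G_\kappa$ is the set of odd nondecreasing $g:\mathbb R\to\mathbb R$ with $0<g(2s)\le\kappa g(s)$ for all $s>0$. A family $\mathcal G\subseteq\mathcal G_\kappa$ is *closed* if it contains the rescalings $g(R\,\cdot)/g(R)$, $R>0$, of its members, and all pointwise limits of members with $g(1)=1$.

Each $\mathcal G_\kappa$ is closed, and $\mathcal G_1$ consists of the positive multiples of $\operatorname{sign}$. For $0\le p<1<q$, the set $\mathcal G_{2^q}$ contains $\operatorname{sign}(s)(|s|^p+|s|^q)$ and
$$g_{p,q}(s)=\operatorname{sign}(s)\max\{|s|^p,|s|^q\}.$$
Both are FxT protocols in the sense of [1], and both satisfy $\int_0^\infty ds/g(s)\le\frac1{1-p}+\frac1{q-1}$.

### B. Problem Formulation

Consider
$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+a^Tx\quad\text{s.t.}\quad Bx=b,\qquad B\in\mathbb R^{m\times n},\tag{1}$$
and the flow
$$\dot x=-g(Qx+a+B^T\lambda),\qquad\dot\lambda=g(Bx-b).\tag{2}$$

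**Assumption 1.** $Q=Q^T\succeq0$, and $A=\begin{pmatrix}Q&B^T\\-B&0\end{pmatrix}$ is nonsingular.

Then (1) has a unique primal–dual solution $\zeta^*$. With $\zeta=(x,\lambda)$ and the residual $y=A(\zeta-\zeta^*)$, the flow is $\dot\zeta=-g(y)$. Allowing a measurable disturbance $d$ and a measurable evaluation error $e$, its Filippov solutions [19] are the locally Lipschitz solutions of
$$\dot y=-A(\sigma-d),\qquad\sigma\in\bar g(y+e)\quad\text{a.e.}\tag{3}$$
A solution is *nominal* if $d=e=0$. The *settling time* of $g$ is the supremum, over all nominal solutions, of the time needed to reach $y=0$.

### C. Nonsmooth Analysis and Computability

Let $V_g(y)=\sum_i\int_0^{y_i}g$, the classical diagonal Lyapunov function [20]. By the chain rule for convex functions, nominal solutions satisfy
$$\dot V_g=-\sigma^TA\sigma\le0\quad\text{a.e.}\tag{4}$$

**Lemma 1.** Let $g_k\to g$ pointwise in $\mathcal G_\kappa$, and let $d_k,e_k\to0$ uniformly. Any uniformly bounded sequence of corresponding solutions of (3) has a subsequence converging locally uniformly to a nominal solution for $g$.

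*Proof.* Along a subsequence, $y_k\to y$ locally uniformly and $\sigma_k\to\sigma$ weakly$^*$. For every $\delta>0$, eventually $g_k(y_i-\delta)\le\sigma_{k,i}\le g_k(y_i+\delta)$ on a given compact interval. Let $k\to\infty$ and then $\delta\to0$. ∎

A Turing machine is *immortal* if it has an infinite run from some state and some, possibly infinite, tape content. Otherwise it is *mortal*.

**Lemma 2** (Hooper [9]). Mortality of deterministic one-tape Turing machines is undecidable.

## III. Primal–Dual FxT Flows: Criterion and Undecidability

### A. An Exact Criterion

**Definition 2.** A *lossless orbit* of $g$ is a nonzero nominal solution on $\mathbb R$ along which $V_g$ is constant. Equivalently, $(A+A^T)\sigma=0$ a.e.

**Theorem 1.** Let Assumption 1 hold and let $\mathcal G\subseteq\mathcal G_\kappa$ be closed. The following are equivalent.

(a) No $g\in\mathcal G$ has a lossless orbit.

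(b) For every $g\in\mathcal G$, all nominal solutions tend to zero.

(c) There are $C,c>0$ such that, for every $g\in\mathcal G$, every solution with $e=0$ and $\|d(t)\|\le c\,g(\|y(t)\|+)$ tends to zero and vanishes for
$$t\ge C\int_0^{\|y(0)\|}\frac{ds}{g(s)}.\tag{5}$$

If these hold and $\operatorname{sign}\in\mathcal G$, there is $C'$ such that for every $h>0$ the iteration
$$\zeta_{k+1}=\zeta_k-h\operatorname{sign}(y_k)\tag{6}$$
satisfies $\|y_k\|\le C'h$ for all $k\ge C'\|y_0\|/h$.

*Proof.* See Appendix A.

**Corollary 1.** If $Q\succ0$, then (c) holds for every $\mathcal G_\kappa$. Hence it always holds after adding $\frac12\|Bx-b\|_2^2$ to the cost.

*Proof.* On a lossless orbit the primal part of $\sigma$ vanishes, so the primal residual vanishes. Its derivative is $B^T\dot\lambda$, and $B^T$ is injective, so $\dot\lambda=0$ and $y=0$. Assumption 1 gives $Q+B^TB\succ0$. ∎

**Remark 1.** Statement (c) is the primal–dual counterpart of [1, Thms. 1 and 2]. It covers bounded disturbances when $g(0+)>0$. Its proof combines LaSalle's principle with scaling arguments familiar from homogeneous systems [21], [22].

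### B. Undecidability

Fix $q>1$. The next theorem is our main result.

**Theorem 2.** There are integers $n,m,r$ and an algorithm that assigns to each Turing machine $\mathcal M$ a matrix $B\in\mathbb Q^{m\times n}$ with the following properties. For every $b$, the problem
$$\min_x\ \tfrac12\sum_{i=1}^rx_i^2\quad\text{s.t.}\quad Bx=b\tag{7}$$
satisfies Assumption 1. The linear flow $g(s)=s$ converges exponentially, and each continuous protocol $g_{p,q}$, $0<p<1$, has a finite settling time. Moreover:

**(I)** If $\mathcal M$ is mortal, all conclusions of Theorem 1 hold for $\mathcal G=\mathcal G_\kappa$, for every $\kappa\ge1$.

**(II)** If $\mathcal M$ is immortal, then:

1. For $g=\operatorname{sign}$ and $g=g_{0,q}$, there are initial states arbitrarily close to $\zeta^*$ whose nominal solution is unique and has constant $\|y(t)\|_1>0$.
2. For every $g\in\mathcal G_\kappa$ with $g(0+)>0$ and every $\bar d>0$, some solution with $\|d\|\le\bar d$ and $e=0$ does not converge.
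3. The settling time of $g_{p,q}$ tends to infinity as $p\downarrow0$.
4. From the states in 1), the number of steps of (6) needed to halve $\|y\|_1$, multiplied by $h$, tends to infinity as $h\downarrow0$.

*Proof.* See Appendix E.

**Corollary 2.** For these fixed $n,m,r$, each of the following properties of (7) is undecidable from $B$.

1. All solutions of the sign flow converge.
2. The protocol $g_{0,q}$ has a finite settling time.
3. A prescribed $g\in\mathcal G_\kappa$, with $g(0+)>0$ and $\int_0^\infty ds/g<\infty$, converges in fixed time under all disturbances below some positive level.
4. The settling times of $g_{p,q}$, $0<p\le\frac12$, have a common bound.
5. From every initial state, iteration (6) reaches accuracy $O(h)$ in $O(1/h)$ steps.

No total computable function of $B$ bounds the time in 2), or the least common bound in 4), on all instances where it is finite.

*Proof.* See Appendix F.

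**Remark 2.** The cost in (7) satisfies the PL inequality with constant 1 and is strongly convex on the feasible set. For gradient flows, [1] bounds the settling time explicitly and uniformly as $p\downarrow0$. Corollary 2 rules out any such formula for (2). It also shows that the hypothesis of Corollary 1 cannot be weakened to a checkable condition that is necessary and sufficient.

### C. The Construction

*1) Register machines.* A state is a nonzero vector $\xi\in\mathbb R^D_{\ge0}$, with registers $0,\dots,D-1$. A *transfer* is a map
$$\xi\mapsto\xi+\theta\xi_r(\mathbf e_j-\mathbf e_k),\qquad\theta\in\mathbb Q,\ |\theta|<1.\tag{8}$$
It may be executed only if the result is nonnegative. A *register machine* is a cyclic list of $K$ *blocks*. Each block has two programs $\Pi^+,\Pi^-$, each a list of $\ell$ transfers. We use two kinds of runs.

- In a *strict run*, each block starts with $\xi_0\ne\xi_1$. It replaces $(\xi_0,\xi_1)$ by $(2\min\{\xi_0,\xi_1\},|\xi_0-\xi_1|)$. It then executes $\Pi^+$ if $\xi_0$ was the larger, and $\Pi^-$ otherwise.
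- In a *weak run*, each block redistributes the contents of registers $0$ and $1$ arbitrarily and executes either program.

**Lemma 3.** There are constants $D\ge3$, $\ell\ge1$ and even $K$, and an algorithm assigning to each $\mathcal M$ a register machine of these sizes, such that:

(i) if the register machine has an infinite weak run, then $\mathcal M$ is immortal;

(ii) if $\mathcal M$ has a run of $S\le\infty$ steps from some configuration, then the register machine has a strict run of at least $S$ blocks.

*Proof.* See Appendix B.

*2) Nodes and modes.* Put $\Lambda=(\ell+3)D$ and $L=K\Lambda$. We place $N$ nodes on a cycle of $L$ *phases*, and write $\tau_v$ for the phase of node $v$. Each block owns $\Lambda$ consecutive phases, which we number from $0$; numbers outside $[0,\Lambda-1]$ refer to adjacent blocks.

Phases $0,\dots,D$ carry one node each, $v_0,\dots,v_D$. Each phase $s\in[D+1,\Lambda-1]$ carries two nodes, $v_s^+$ and $v_s^-$, said to be in *lanes* $+$ and $-$. At a phase with a single node, $v_s^\pm$ means $v_s$. Register $r$ will be stored at the phases congruent to $r$ modulo $D$.

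Identify nodes with coordinate vectors of $\mathbb R^N$. The *modes* of a block are the following vectors.

| Step | Modes | Sources |
|---|---|---|
| $0$ | $2v_D-v_0-v_1$ | $v_0$ and $v_1$ |
| $1$ | $v_{D+1}^--v_1$ and $v_{D+1}^+-v_0$ | $v_1$ and $v_0$, respectively |
| $2\le s<\Lambda$ | $v^\pm_{s+D}-v^\pm_s$ | $v_s^\pm$ |

The programs enter through one modification. Suppose transfer number $i\in\{0,\dots,\ell-1\}$ of $\Pi^\pm$ is (8). To the lane-$\pm$ mode of step $s=(i+2)D+r$ we add $\theta(v^\pm_{\hat\jmath}-v^\pm_{\hat k})$, where $\hat\jmath,\hat k\in[s+1,s+D]$ are congruent to $j,k$ modulo $D$. Running this mode until its source is empty performs the transfer.

The *target* of a step-$s$ mode is its node at phase $s+D$. Its *window* is the range of phases $[s,s+D]$, except that $v^+_{D+1}-v_0$ has window $[0,D+1]$.

The entries of a mode $u$ sum to zero. Since $|\theta|<1$, the *flux* $\sum_{\tau_v>l}u_v$ is positive across every cut $l\,|\,l+1$ inside the window. We scale each mode so that its fluxes sum to one, that is,
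$$\textstyle\sum_v\tau_vu_v=1.\tag{9}$$

**Lemma 4.** One can compute a nonsingular skew-symmetric $\Omega\in\mathbb Q^{N\times N}$ such that $\Omega u\in(-1,1]^N$ for every mode $u$, and the *active sets* $P(u)=\{v:(\Omega u)_v=1\}$ are as follows.

(P1) For the three modes of steps $0$ and $1$, in the order listed, they are
$$\{v_0,\dots,v_D\},\qquad\{v_1,\dots,v_D,v^-_{D+1}\},\qquad\{v_0,v_2,\dots,v_D,v^+_{D+1}\}.$$

(P2) For the lane-$\pm$ mode of a step $s\ge2$, $P(u)$ lies in the window and contains $v_s^\pm,\dots,v^\pm_{s+D}$. If $s\le D$, it does not contain $v^\mp_{D+1}$. If $D<s<\Lambda-D$, it contains no node of lane $\mp$.

*Proof.* See Appendix C.

*3) A conservative system.* Let $U$ be the convex hull of the modes and their negatives. For $X,Y\in\mathbb R^N$, consider
$$\dot X,\dot Y\in U,\qquad\Omega\dot Y\in\operatorname{Sign}(X),\qquad\Omega\dot X\in\operatorname{Sign}(Y).\tag{10}$$

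**Lemma 5.** (i) A nonzero solution of (10) on $\mathbb R$ yields an infinite weak run.

(ii) A strict run of $S\le\infty$ blocks with total content $\mu$ yields a piecewise linear solution $X=Y=X^\circ\ge0$ on $[0,\mu S]$, with $\|X^\circ\|_1=\mu$. Any solution of (10) that meets it at a time $t_0<\mu S$ agrees with it for a short time after $t_0$.

*Proof.* See Appendix D.

*4) The quadratic program.* The set $\Omega U$ is a symmetric rational polytope. Compute rational matrices $H$ and $E$ with
$$\Omega U=\{\alpha:\|H\alpha\|\le1,\ E\alpha=0\}.$$
The number of modes does not depend on $\mathcal M$. After padding with zero rows, neither do the sizes of $H$ and $E$. With vector variables $x_1,\dots,x_6$, take the cost $\frac12\sum_{i=3}^6\|x_i\|_2^2$ and define $Bx=(r_1,r_2,r_3,r_4)$ by
$$\begin{aligned}r_1&=-\Omega^{-1}x_1-H^Tx_3+E^Tx_4,&r_2&=x_3,\\r_3&=x_2-Hx_1+x_5,&r_4&=Ex_1+x_6.\end{aligned}\tag{11}$$
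After reordering the variables, this is (7).

## IV. Applications in Network Problems

### A. Optimization With Coupled Constraints

Assign each variable of (7) and each multiplier to an agent, and link two agents when the corresponding entry of $B$ is nonzero. Then (2) is a distributed protocol. Every local cost is $0$ or $x_i^2/2$, and every agent uses the same scalar nonlinearity. By Corollary 2, FxT convergence of this protocol cannot be decided from the edge weights, even for a fixed number of agents.

### B. Solving a System of Linear Equations

The proof of Theorem 1 uses only that $A$ is nonsingular and $A+A^T\succeq0$. It therefore applies to the solver $\dot\zeta=-g(A\zeta-b)$ for every such $A$. If $A+A^T\succ0$, condition (a) holds automatically. For the semidefinite case, which is the boundary of the hypotheses used in [8], Theorem 2 shows that FxT convergence is undecidable even when $-A$ is Hurwitz.

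## V. An Example

Lossless orbits already separate linear from sign feedback in a small problem. Take the cost $\frac12(x_1-x_2)^2$, with $B=\operatorname{diag}(1,2)$ and $b=0$.

For linear feedback, a lossless orbit would need the two primal residuals to be equal while oscillating at frequencies $1$ and $2$. So there is none, and the flow converges exponentially.

For sign feedback, consider states with $x_1=x_2$ and $\lambda_1=\lambda_2$. Every solution of $\dot x_1=-\operatorname{sign}\lambda_1$, $\dot\lambda_1=\operatorname{sign}x_1$ then solves (2). The nonzero ones are periodic. Theorem 2 replaces this oscillation by an arbitrary computation.

## VI. Conclusion

The unified FxT guarantees extend to the primal–dual flow of a convex quadratic program exactly when there is no lossless orbit. Strong convexity or augmentation ensures this, but in general the condition is undecidable and the settling time has no computable bound.

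The instances are large and highly structured, and we make no claim about typical ones. We also do not settle whether undisturbed FxT convergence is decidable for one fixed strictly increasing protocol, such as $g_{1/2,2}$.

## Appendix

### A. Proof of Theorem 1

Clearly (c) ⇒ (b) ⇒ (a). Assume (a). A nominal solution is bounded by (4). By Lemma 1, a subsequence of its time shifts converges to a solution on $\mathbb R$ with constant $V_g$. This limit must be zero, so (b) holds.

Put $\Gamma=n+m+2$. We claim that there are $\tau,\delta>0$ with the following property.

> Let $g\in\mathcal G$ and $\|y(0)\|\le R$. Suppose $\|e\|\le\delta R$ and $\|d\|\le\delta g(R)$ as long as $\|y\|\le\Gamma R$. Then $\|y\|<\Gamma R$ up to time $\tau R/g(R)$, and $\|y\|\le R/2$ at that time.

By rescaling, assume $R=g(1)=1$. By Helly's theorem and the doubling condition, the normalized members of $\mathcal G$ are sequentially compact under pointwise convergence. They satisfy $V_g(y(0))\le n+m$ and $V_g(y)\ge\|y\|-1$, so nominal solutions have $\|y\|\le\Gamma-1$. Also, $\|y\|>\frac14$ implies $V_g(y)\ge\kappa^{-3}/8$.

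There is a $\tau$ such that all these nominal solutions have $\|y(\tau)\|\le\frac14$. Otherwise, (4) and Lemma 1 would give a nominal solution with $V_g\ge\kappa^{-3}/8$ for all time, contrary to (b).

If the claim failed for this $\tau$ and a sequence $\delta\to0$, stop each counterexample when $\|y\|=\Gamma$ or $t=\tau$. Lemma 1 then gives a nominal solution that violates $\|y\|\le\Gamma-1$ or $\|y(\tau)\|\le\frac14$. This proves the claim.

Take $c=\delta\kappa^{-j}$ with $2^j\ge2\Gamma$. Then the claim applies at every scale to the disturbances in (c). Use it successively with $R_k=2^{-k}\|y(0)\|$. The total duration is
$$\sum_k\frac{\tau R_k}{g(R_k)}\le2\tau\int_0^{\|y(0)\|}\frac{ds}{g(s)}.$$
Repeating the claim with a fixed $R$ shows that $\|y\|\le\Gamma R$ forever once $\|y\|\le R$. Hence $y$ tends to zero, and it stays at zero once it arrives. This proves (c).

The linear interpolation of (6) solves (3) with $d=0$ and $\|e\|\le\|A\|h$. The claim applies for all $R\ge\|A\|h/\delta$, which gives the last assertion. ∎

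### B. Proof of Lemma 3

*An interpreter.* Fix a deterministic machine $\mathcal U$ with three binary tapes. The first holds the tape of $\mathcal M$ in blocks of equal length. The second holds the state of $\mathcal M$. The third is read-only and holds the transition table, surrounded by zeros.

From a *checkpoint* state, with the third head at the start of the table, $\mathcal U$ compares the current state and symbol with each table entry. It halts if none matches. Otherwise it writes the new state and symbol, moves by one block, rewinds the table, and returns to the checkpoint. It uses the table entries to count cells. Thus one round takes at most $T_{\mathcal M}$ steps, a computable number, whatever the first two tapes contain.

So $\mathcal U$ runs forever from some such checkpoint configuration exactly when $\mathcal M$ is immortal. Blocks that encode no symbol are never read in such a run and may be regarded as blanks.

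Represent each tape by two infinite stacks. We may assume that each control state $j\in\{1,\dots,J\}$ pushes a bit, pops and branches on a bit, halts, or is the checkpoint, which leaves the stacks unchanged.

*Rules.* As in [10], [11], encode a stack $a_1a_2\dots$ by $z=\sum_i2a_i3^{-i}$. Pushing $a$ is $z\mapsto(z+2a)/3$. Popping $a$ requires $z\in I_a=[\frac{2a}3,\frac{2a+1}3]$ and is $z\mapsto3z-2a$.

Decode an arbitrary $z\in[0,1]$ recursively: if $z\in I_a$, output $a$ and continue with $3z-2a$; otherwise output zeros forever. Decoding commutes with pushes and permitted pops.

Use six stack variables, a control variable $\gamma$ and a timer $\vartheta$. Each transition of $\mathcal U$ out of state $j$ gives a *rule*.

- Its guards require $\gamma=j/J$, all stack variables and $\vartheta$ to lie in $[0,1]$, and $z\in I_a$ if it pops $a$ from $z$.
- It updates the stack and $\gamma$, and adds $1/(2T_{\mathcal M})$ to $\vartheta$.
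- The checkpoint rule halves $\vartheta$ instead. It also requires the two table stacks to equal their prescribed rational values.

Because of the timer, an infinite sequence of rules visits the checkpoint. From then on it decodes to an infinite run of $\mathcal U$, so $\mathcal M$ is immortal. Conversely, every run of $\mathcal M$ gives a sequence of rules at least as long, starting with $\vartheta=0$.

*Rules as transfers.* Besides the scratch registers $0,1$, use a reservoir, a unit register $\xi_o$, a flag $\chi$, and one register for each variable above. Variables are measured in multiples of $\xi_o$.

Take $k$ in (8) to be the reservoir. A bounded number of transfers can then add a bounded multiple of one register to another, or multiply a register by $\frac13$, $\frac12$ or $3$. For $w\in[0,1]$, guards are implemented as follows.

- To check $\xi_j\ge w\xi_o$, subtract $w\xi_o$ from $\xi_j$ and add it back.
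- To check $\xi_j\le w\xi_o$, add $(1-w)\xi_o$ to $\xi_j$, subtract $\xi_j$ from $\xi_o$, and undo both operations.

Every program begins by checking $\xi_r\le C_0\xi_o$ for each $r\ne o$, with $C_0$ a large constant. It does so by moving $\xi_r/C_0$ from $\xi_o$ to $\xi_r$, and then moving back the fraction $1/(C_0+1)$ of the new $\xi_r$. This forces $\xi_o>0$. Every program ends with $\xi_o$ restored.

*Blocks.* Order the rules by decreasing $j$, with a pop of $1$ before the corresponding pop of $0$, and make one block per rule. Its program $\Pi^+$ executes the rule and adds $1$ to $\chi$. Its program $\Pi^-$ does neither. A final block subtracts $1$ from $\chi$ in both programs.

The final block has the test $\Delta=1$. A rule block has the test
$$\Delta=J\gamma+z-j-\tfrac12-(J+2)\chi$$
if it pops $1$ from $z$, and $\Delta=J\gamma-j+\frac12-(J+2)\chi$ otherwise. Start a cycle with $\chi=0$ on an encoded configuration. Then $\Delta>0$ at the block of the applicable rule, and $\Delta<0$ at all other rule blocks.

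Write $\Delta=\Delta^+-\Delta^-$, where $\Delta^\pm$ are linear forms in the registers with nonnegative coefficients. Each program ends by adding the forms $\Delta^+,\Delta^-$ of the next block to $\xi_0,\xi_1$. In a strict run, $\Pi^\pm$ then finds these registers equal to $(2\Delta^\mp,\pm\Delta)$. Right after its initial checks it subtracts these linear forms, doing additions before subtractions, which empties both registers.

Pad the programs with trivial transfers, and repeat the list of blocks once so that $K$ is even. Only the values of some $\theta$ depend on $\mathcal M$.

On encoded runs, all registers except the reservoir are bounded by a fixed multiple of $\xi_o$. A large enough reservoir and $C_0$ therefore give (ii).

In a weak run, the scratch registers never affect the variables, and each executed rule checks its own guards. Since $\chi\ge0$ and $\chi$ is decreased in every cycle, an infinite weak run executes infinitely many rules. This gives (i). ∎

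### C. Proof of Lemma 4

Let $\phi$ be the odd $L$-periodic function with $\phi(t)=t$ on $[-D-1,D+1]$ that is affine on $[D+1,L-D-1]$. Since $L\ge8D$, its slope on the latter interval lies in $(-1,0)$. Put $(\Omega_0)_{vw}=\phi(\tau_w-\tau_v)$.

Summation by parts and (9) show that $(\Omega_0u)_z$ is an average of slopes of $\phi$, weighted by the positive fluxes of $u$. It equals $1$ if $z$ is *near* $u$, meaning within $D+1$ of every phase of the window. Otherwise it lies in $(-1,1)$.

Call $(v,w)$ a *conflict* in each of these cases:

- $\tau_w-\tau_v=D+1$, unless $(v,w)=(v_0,v^+_{D+1})$;
- $(v,w)=(v_1,v^+_{D+1})$;
- $v,w$ lie in opposite lanes and $1\le\tau_w-\tau_v\le D$.

Put $\Psi_{vw}=-\Psi_{wv}=\tau_w-\tau_v$ for conflicts, and let all other entries be zero. We show that, for $z$ near $u$, $(\Psi u)_z\ge0$, and that its zeros are the sets described in (P1) and (P2).

*Modes proportional to $w-v$.* Here $(\Psi u)_z$ is a positive multiple of $\Psi_{vz}+\Psi_{zw}$. If $z$ is in the window, both terms are nonnegative. They both vanish exactly when neither $(v,z)$ nor $(z,w)$ is a conflict, which gives the stated sets.

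If $z$ is one phase outside a window $[s,s+D]$, one term equals $D+1$ and the other is at least $-1$. The exceptional pair does not occur here, because no such mode has source $v_0$ or target $v^+_{D+1}$. The mode $v^+_{D+1}-v_0$ has no near nodes outside its window.

*The mode of step $0$.* There are no conflicts among $v_0,\dots,v_D$. A node at phase $-1$ conflicts with $v_D$, the node $v^-_{D+1}$ with $v_0$, and the node $v^+_{D+1}$ with $v_1$. Each of these gives a positive value.

*Modes carrying a transfer.* The support lies in one lane. If $z$ is in the other lane, then $\Psi_{zv}=\tau_v-\tau_z$ on the support, so $(\Psi u)_z=1$ by (9). Otherwise the value is zero for $z$ in the window. One phase outside the window, $z$ conflicts only with the target or only with the source, and the value is positive.

Consequently $\Omega_0-\epsilon\Psi$ has all required properties for small rational $\epsilon>0$, except possibly nonsingularity.

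Match each node with its counterpart $K/2$ blocks later. Let $W$ be a skew-symmetric matrix with entries $\pm1$ on matched pairs and $0$ elsewhere. Then $W$ is nonsingular, and $(Wu)_z=0$ for $z$ near $u$. Hence $\Omega=\Omega_0-\epsilon\Psi+\eta W$ works for all sufficiently small $\eta>0$. Suitable rational $\epsilon,\eta$ are found by search, since the requirements are finitely many exact rational tests. ∎

### D. Proof of Lemma 5

*Step 1: signs.* By skew-symmetry, $\|X\|_1+\|Y\|_1$ is constant along (10). At almost every time, $\operatorname{supp}\dot X\subseteq\operatorname{supp}X$, and likewise for $Y$. If $X\ne0$, then $\dot Y\ne0$ and so $Y\ne0$, and conversely. Thus on a nonzero solution both are nonzero a.e.

Write $\dot Y=\sum_uc_uu$ with $\sum|c_u|\le1$. For $z\in\operatorname{supp}X$ we have $\sum_uc_u(\Omega u)_z=\operatorname{sign}X_z$. Since $(\Omega u)_z\in(-1,1]$, this forces $\sum|c_u|=1$. It also forces $z\in P(u)$ and $\operatorname{sign}c_u=\operatorname{sign}X_z$ whenever $c_u\neq0$. So the nonzero entries of $X$ have one sign, and the same holds for $Y$.

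The sums of the entries of $X$ and of $Y$ are constant, so these signs do not change in time. System (10) is invariant under $(X,Y)\mapsto(-X,-Y)$ and under $(X,Y)(t)\mapsto(X,-Y)(-t)$. We may therefore assume $X,Y\ge0$.

Then, a.e., $\dot Y$ is a convex combination of modes whose active sets contain $\operatorname{supp}X$, and symmetrically.

*Step 2: one step at a time.* At such a time, all nodes involved lie within $2D+2$ phases of one node of $\operatorname{supp}Y$. As $L>4D+4$, we may compare their phases as integers. By (P1) and (P2):

> $(*)$ A mode whose active set contains the sources of a step-$s$ mode has step at most $s$. A mode whose active set contains its target has step at least $s$.

Let $s_-\le s_+$ be the least and greatest steps used in $\dot X$. No mode in use has a positive entry at a source of a step-$s_-$ mode. None has a negative entry at the target of a step-$s_+$ mode. So, for the modes in use at these two steps, those nodes lie in $\operatorname{supp}\dot X\subseteq\operatorname{supp}X$.

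By $(*)$, every step $s$ used in $\dot Y$ satisfies $s_+\le s\le s_-$. Hence all modes in $\dot X$ and $\dot Y$ belong to one step $s(t)$. The sources and targets of the modes used in $\dot X$ are occupied in $X$, and likewise for $Y$.

*Step 3: steps occur in order.* By continuity, $\operatorname{supp}X(t)$ lies in an active set for every $t$. We can therefore lift phases to $\mathbb Z$ along the solution. Let $\hat\tau(t)$ be the highest occupied phase, so that $\hat\tau(t)=s(t)+D$ a.e.

Near any $t_0$, continuity gives $\hat\tau(t)\ge\hat\tau(t_0)$. The mass above phase $\hat\tau(t_0)$ is nondecreasing, because fluxes are nonnegative, and it is zero at $t_0$. So $\hat\tau(t)=\hat\tau(t_0)$ just before $t_0$. Thus $\hat\tau$ is nondecreasing and left-continuous.

By (9), $\sum_v\tau_vX_v$ increases at unit rate. Hence the times $t_s=\sup\{t:\hat\tau(t)\le s+D\}$ are finite, and step $s$ is used on the possibly empty interval $(t_{s-1},t_s)$. By continuity from both sides, $X(t_s)$ is supported on the phases $s+1,\dots,s+D$, unless $s$ is step $0$ of a block.

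*Step 4: the weak run.* Let $\xi_r$ be the mass of $X$ on phases congruent to $r$ modulo $D$. Steps $0$ and $1$ change only $\xi_0$ and $\xi_1$. The other steps change $\xi$ only if they carry a transfer, and all transfers occur at steps $D<s<\Lambda-D$.

During those steps, (P2) places $\operatorname{supp}X$ in a single lane. This lane is constant, since $X$ is continuous and nonzero. By Step 2 it is also the lane of the mode used in $\dot X$.

Each such step ends with its source empty, so it executes its transfer exactly, with a nonnegative result. A step of zero duration has an empty source, and its transfer acts as the identity. So every block executes one of its two programs. This proves (i).

*Step 5: following a strict run.* Place the initial registers on $v_0,\dots,v_{D-1}$. Run the mode of step $0$ until $v_0$ or $v_1$ is empty. Then run the step-$1$ mode whose source is still occupied. This puts $2\min\{\xi_0,\xi_1\}$ on $v_D$, and $|\xi_0-\xi_1|>0$ on $v^\pm_{D+1}$ in the lane chosen by the run.

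Run the remaining modes of this lane in order, each until its source is empty, and continue with the next block. The resulting path $X^\circ$ is nonnegative, since it interpolates linearly between nonnegative states. Its support stays in the active set of the current mode, so $X=Y=X^\circ$ solves (10). By (9), $S$ blocks take time at least $\mu(S\Lambda-D)\ge\mu S$.

Suppose another solution meets this one at $t_0$. Let $u^\circ$, of step $s^\circ$, be the mode that $X^\circ$ uses just after $t_0$. Steps 1 and 2 apply to the other solution with $X,Y\ge0$.

The sources of $u^\circ$ remain occupied for a short time, so by $(*)$ only steps $s\le s^\circ$ are used. The phases below the window of $u^\circ$ remain empty, so no mode with a source there is used. This leaves only $u^\circ$, except in three cases.

- If $u^\circ$ is the mode with source $v_0$ at step $1$, then $v_1$ is empty and is not refilled. This excludes the other two modes of steps $0$ and $1$.
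- If $2\le s^\circ\le D$, the node $v^\pm_{D+1}$ of the current lane is occupied. By (P2), this excludes the mode of the other lane.
- If $s^\circ>D$, the source of the other lane's mode is empty and is not refilled.

Thus $\dot X=\dot Y=u^\circ$ for a short time, which proves (ii). ∎

### E. Proof of Theorem 2

Use (11). By translation we may take $b=0$. The primal residuals are
$$\begin{aligned}\pi_1&=\Omega^{-1}\lambda_1-H^T\lambda_3+E^T\lambda_4,&\pi_2&=\lambda_3,&\pi_3&=x_3-H\lambda_1+\lambda_2,\\\pi_4&=x_4+E\lambda_1,&\pi_5&=x_5+\lambda_3,&\pi_6&=x_6+\lambda_4.\end{aligned}$$
If $A\zeta=0$, then $x^TQx=0$, so $x_3,\dots,x_6$ vanish. The equations $r=0$ and $\pi=0$ then give $x=0$ and $\lambda=0$. So Assumption 1 holds.

*Lossless motion.* Write $\dot x_i=-\alpha_i$ and $\dot\lambda_i=\beta_i$, with $\alpha_i\in\bar g(\pi_i)$ and $\beta_i\in\bar g(r_i)$. On an interval where $V_g$ is constant, (4) gives $\alpha_3=\dots=\alpha_6=0$. Since $0\in\bar g(s)$ only for $s=0$, the residuals $\pi_3,\dots,\pi_6$ vanish. Differentiating them gives
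$$\beta_2=H\beta_1,\qquad E\beta_1=0,\qquad\beta_3=\beta_4=0.$$
Hence $r_3=r_4=0$, and differentiating these gives
$$\alpha_2=H\alpha_1,\qquad E\alpha_1=0.$$

Moreover, $\pi_2$ and $r_2$ are constant. On a lossless orbit they are zero, since otherwise $x_2$ or $\lambda_2$ would be unbounded. When they are zero, $\|\alpha_2\|,\|\beta_2\|\le g(0+)$, and therefore $\alpha_1,\beta_1\in g(0+)\,\Omega U$. With $X=\pi_1$ and $Y=r_1$,
$$\Omega\dot Y=\alpha_1\in\bar g(X),\qquad\Omega\dot X=\beta_1\in\bar g(Y).$$

If $g(0+)=0$, it follows that $y=0$. If $g(0+)>0$, the bound $\|\Omega u\|\le1$ on $U$ gives $\alpha_1/g(0+)\in\operatorname{Sign}(X)$ and $\beta_1/g(0+)\in\operatorname{Sign}(Y)$. So $(X,Y)$ solves (10) after rescaling time.

Conversely, take a solution of (10), set all other residuals to zero, and define $\alpha,\beta$ by the relations above. This gives a nominal solution of the sign flow with $(A+A^T)\sigma=0$.

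*Continuous protocols.* For $0<p\le1$, the members of $\mathcal G_{2^q}$ with $g(\theta s)\le\theta^pg(s)$ for $s>0$ and $0<\theta\le1$ form a closed family with $g(0+)=0$. None has a lossless orbit. Theorem 1 gives the claims about $g_{p,q}$ and the linear flow.

*Case (I).* A lossless orbit of any $g\in\mathcal G_\kappa$ would make $\mathcal M$ immortal, by Lemmas 5(i) and 3(i). So Theorem 1 applies.

*Case (II).* Lemmas 3(ii) and 5(ii) give a piecewise linear solution $y^\circ$ of the sign flow on $[0,\infty)$, with $\|y^\circ\|_1=2\mu$. By scaling, $\mu$ can be any number in $(0,\frac14]$.

We show that $y^\circ$ is the only solution from $y^\circ(0)$. The argument is in the spirit of uniqueness proofs for passive complementarity systems [23]. Let a solution $y$ agree with $y^\circ$ at $t_0$. Just after $t_0$, the solution $y^\circ$ has a constant selection $\sigma^\circ$ and velocity $w=-A\sigma^\circ$, with $(A+A^T)\sigma^\circ=0$.

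For a short time, $\sigma_i=\sigma_i^\circ$ whenever $y_i(t_0)\ne0$. For the other indices, $\sigma_iw_i\le|w_i|=\sigma_i^\circ w_i$. Hence $\sigma^Tw\le\sigma^{\circ T}w=0$.

The function $F=\|y\|_1-\sigma^{\circ T}y$ is nonnegative and vanishes at $t_0$. It satisfies
$$\dot F=-\sigma^TA\sigma+\sigma^{\circ T}A\sigma=-\sigma^TA\sigma+\sigma^Tw\le-\sigma^TA\sigma\le0.$$
So $\sigma^TA\sigma=0$ for a short time. Since $\pi_2$ and $r_2$ vanish at $t_0$, the computation above shows that $y$ comes from a solution of (10). By Lemma 5(ii), $y=y^\circ$ for a short time after $t_0$. Continuation gives uniqueness.

By (4), every solution for $g_{0,q}$ from $y^\circ(0)$ has $\|y\|_1\le\frac12$, where $g_{0,q}=\operatorname{sign}$. This proves 1).

For 2), choose $\mu$ with $g(\mu)-g(0+)\le\bar d$, and run $y^\circ$ at speed $g(0+)$. Put $\sigma_i=g(y_i)$ if $y_i\ne0$, and $\sigma_i=g(0+)\sigma_i^\circ$ otherwise. Then (3) holds with $d=\sigma-g(0+)\sigma^\circ$, and $\|d\|\le\bar d$.

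For 3) and 4), start at $y^\circ(0)$. The solutions for $g_{p,q}$ are uniformly bounded by (4). The interpolations of (6) are uniformly bounded on compact time intervals. By Lemma 1 and uniqueness, both converge locally uniformly to $y^\circ$, as $p\downarrow0$ and $h\downarrow0$ respectively. Since $\|y^\circ\|_1$ is constant, both claims follow. ∎

### F. Proof of Corollary 2

Each listed property holds in case (I) of Theorem 2 and fails in case (II). Lemma 2 therefore gives undecidability.

Suppose a total computable function $T(B)$ bounded the time in 2), or the least common bound in 4), whenever that quantity is finite. Given $\mathcal M$, compute $B$ and an integer $S>4T(B)$. A finite search decides whether $\mathcal M$ has a run of $S$ steps from some configuration.

If it has none, $\mathcal M$ is mortal. If it has one, Lemmas 3(ii) and 5(ii) with $\mu=\frac14$ give a solution with $\|y\|_1=\frac12$ on $[0,S/4]$. The uniqueness and approximation arguments of Appendix E apply on this interval. So both quantities are at least $S/4>T(B)$. The one that $T$ bounds must then be infinite, and $\mathcal M$ is immortal. This would decide mortality, contrary to Lemma 2. ∎
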